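\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}{Remark}

\def\bp{\textbf{Proof.} }
\def\ep{\hfill$\Box$}
\def\bfa{{\bf a}}\def\bfe{{\bf e}}\def\bff{{\bf f}}\def\bfg{{\bf g}}\def\bfh{{\bf h}}
\def\bfq{{\bf q}}\def\bfw{{\bf w}}\def\bfx{{\bf x}}\def\bfy{{\bf y}}\def\bfz{{\bf z}}
\def\bfone{{\bf 1}}\def\bfal{{\boldsymbol\alpha}}\def\bfpi{{\boldsymbol\pi}}
\def\bfeta{{\boldsymbol\eta}}
\def\B{{\mathcal B}}\def\D{{\mathcal D}}\def\I{{\mathcal I}}\def\J{{\mathcal J}}\def\K{{\mathcal K}}
\def\poly{{\rm poly}}

\title{From Local Duality to Global Solutions:\\
The Dimension-Free Complexity of the 0/1-Loss SVM}
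\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The support vector machine (SVM) with 0/1 loss minimizes $\|\bfw\|^2/2$ plus $\lambda$ times the number of margin violations. Its local solutions are described by a recent duality theory. This paper determines the cost of finding a global one. Let the samples lie in the unit ball, let $\lambda\kappa$ be the optimal value, and put $\beta=\sqrt{\lambda/\log(e+\lambda)}$. We give a deterministic algorithm that finds all nonconstant global solutions exactly in time $(1+C\beta)^{\kappa}$ times a polynomial, where $C$ is an absolute constant. The base depends on neither the dimension, the kernel nor the sample size. The algorithm uses local dual solutions to choose which samples to discard. The bound is optimal for every $\lambda$, up to the value of $C$: there can be $(1+c\beta)^\kappa$ global solutions, and running time $(1+c\beta)^\kappa$ would refute the Strong Exponential Time Hypothesis. It follows that the problem is solvable in subexponential time whenever $\lambda\to0$, and in polynomial time when $\lambda$ is fixed and the optimal margin is bounded below. In contrast, finding the sample of a class that is most often a support vector among \emph{all} local solutions is NP-hard, even for separable data.
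\end{abstract}

\section{Introduction}

When Cortes and Vapnik \cite{CV} extended the support vector machine (SVM) to nonseparable data, they started from the idea of counting the samples that violate the margin. Given samples $\bfx_i\in\mathbb R^n$ with labels $y_i\in\{-1,1\}$, this idea leads to the 0/1-loss SVM
\begin{equation}\tag{$P_{0/1}$}\label{P01}
\min_{\bfz=[\bfw;b]}\ F(\bfz):=\frac12\|\bfw\|^2+\lambda\sum_{i=1}^m\ell_{0/1}\big(1-y_i(\langle\bfw,\bfx_i\rangle+b)\big),
\end{equation}
where $\lambda>0$, and $\ell_{0/1}(t)$ equals $1$ for $t>0$ and $0$ otherwise. The model bounds the influence of each outlier \cite{Brooks,Wang}. However, minimizing the number of errors of a hyperplane is NP-hard \cite{JP}, so \eqref{P01} is usually convexified or solved only locally. This paper is about solving it globally and exactly, with no restriction on the dimension.

\subsection{Literature review and motivation}

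Zhang, Xiu and Qi \cite{ZXQ} identified the local solutions of \eqref{P01} with hard-margin SVMs on subsets of the data, and matched them with local solutions of an $\ell_0$-regularized dual problem. They also asked how to find efficiently the samples that are most often support vectors of these solutions. Their duality does not single out the global solutions. In fact, for nonseparable data the dual problem has no global solution at all \cite{ZXQ2}.

Exact methods include mixed-integer programming \cite{Brooks} and combinatorial search \cite{NS}. The worst-case guarantees known to us come from enumeration or from the theory of optimization with few violated constraints \cite{Mat,Chan,CCN}. With $k$ violations, one can try about $m^k$ subsets, or branch on support vectors and solve about $(n+2)^k$ convex problems. The refinements in \cite{Mat,Chan} are designed for fixed $n$. With a kernel, $n$ can be as large as $m$.

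Dimension-free algorithms are available if one gives up exactness. Ben-David and Simon \cite{BS} find, in time $m^{O(R^2)}$, a hyperplane whose errors are no more numerous than the margin violations of any classifier of norm $R$. Coresets \cite{HRZ} and the randomized algorithms of Diakonikolas, Kane and Manurangsi \cite{DKM1,DKM2} improve the margin or the running time. All of them relax the margin. Since $F$ is discontinuous exactly at the margin, they do not return a minimizer of $F$.

The closest counting result is due to Hanneke and Kontorovich \cite{HK}. For the SVM without bias, they show that at most $\exp(8R^2+2k)$ sets of $k$ samples can be deleted so that the remaining hard-margin solution has norm at most $R$ and misclassifies every deleted sample. Their entropy argument gives no algorithm, and it does not cover samples that lie just inside the margin.

\subsection{Main contributions}

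Two questions emerge. The \emph{globality question} asks how much work separates the local theory from a certified global solution. The \emph{counting question} asks how many solutions there are, and whether their support vectors can be surveyed.

Throughout, both labels occur and $\|\bfx_i\|\le1$. For data of radius $\rho$, replace $\lambda$ by $\lambda\rho^2$. Our answers involve only the two quantities
\[
\kappa^*:=\frac1\lambda\min_\bfz F(\bfz)\qquad\mbox{and}\qquad \beta:=\sqrt{\frac{\lambda}{\log(e+\lambda)}}.
\]
Thus $\kappa^*$ is the optimal value, measured in units of one violation. A constant classifier shows that $\kappa^*\le m/2$. Table~\ref{tab} compares the running times.

\begin{table}[h]
\caption{Running times for \eqref{P01}, up to polynomial factors}\label{tab}
\centering
\begin{tabular}{lll}
\hline
Method & Output & Time\\ \hline
Enumerating the violated samples & exact & $m^{\kappa^*}$\\
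Branching on support vectors, cf.\ \cite{Mat,CCN} & exact & $(n+2)^{\kappa^*}$\\
Relaxing the margin \cite{DKM2} & fixed accuracy & $2^{O(\lambda\kappa^*)}$\\
Theorem~\ref{thm-main} & exact & $(1+C\beta)^{\kappa^*}$\\ \hline
\end{tabular}
\end{table}

\begin{itemize}
\item[(i)] Problem \eqref{P01} has at most $(1+C\beta)^{\kappa^*}$ global solutions with $\bfw\ne0$. A deterministic algorithm finds them all within this time, up to a polynomial factor (Theorem~\ref{thm-main}). The time is $2^{O(\kappa^*)}$ for fixed $\lambda$, and it is $2^{O(m\sqrt\lambda)}$ on every data set. For fixed $\lambda$ and bounded optimal norm, the problem is solvable in polynomial time, however many samples are violated (Corollary~\ref{cor}).

\item[(ii)] For every $\lambda$, the base $1+\Theta(\beta)$ is the right one (Theorem~\ref{thm-lower}). This is unconditional for the number of solutions. For the running time it assumes the Strong Exponential Time Hypothesis (SETH).

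\item[(iii)] If all local solutions are counted equally, as proposed in \cite[Remark~7]{ZXQ}, then finding the most relevant sample of a class is NP-hard, even up to any polynomial factor in frequency (Theorem~\ref{thm-relevant}).
\end{itemize}

The algorithm alternates between two kinds of branching. Primal branching on the most violated sample comes from coreset constructions \cite{BC,HRZ}. Dual branching is related to Chinneck's heuristic of deleting constraints with large multipliers \cite{Chinneck}. Using multipliers to expose violations, and charging each violation to its square, also appears in \cite{HK}. We bound the search tree by assigning probabilities to its edges, which is a standard device \cite{Kullmann}. The new point is that global optimality forces one of the two branchings to make progress, at a rate that adds up to the sharp bound. Our constants are large and have not been optimized, and we make no claim about practical performance.

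Section~\ref{sec-models} collects the optimization problems that we need. Section~\ref{sec-stable} builds and analyzes the search tree. Section~\ref{sec-global} derives the upper bounds, and Section~\ref{sec-lower} shows that they are sharp. Section~\ref{sec-relevant} treats the most relevant samples, and Section~\ref{sec-conclusion} concludes.

\textbf{Notation:} We write $[m]:=\{1,\dots,m\}$ and $t_+:=\max\{t,0\}$. Logarithms are natural, $\bfe_i$ is a coordinate vector, and $\bfone$ is the all-ones vector. For $\bfz=[\bfw;b]$, put
\[
u_i(\bfz):=1-y_i(\langle\bfw,\bfx_i\rangle+b),\qquad \I_0(\bfz):=\{i\in[m]\mid u_i(\bfz)\le0\}.
\]
Sample $i$ is \emph{violated} if $u_i(\bfz)>0$. The letters $C,c$ denote positive absolute constants. The input consists of $\lambda$, the labels and the Gram matrix, all rational, so kernels are included. We write $\poly$ for a fixed polynomial in the bit length of the input. Convex quadratic programs can be solved exactly in polynomial time \cite{KTK}.

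\section{Three Classes of SVMs}\label{sec-models}

\subsection{Hard-margin SVM and its dual weights}

For $\J\subseteq[m]$, let
\[
v(\J):=\min\big\{\|\bfw\|^2/2\ \big|\ u_i(\bfz)\le0,\ i\in\J\big\},
\]
with $v(\J)=\infty$ if $\J$ is not separable. Suppose $\J$ contains both labels. Among the probability vectors $\bfpi$ on $\J$ with $\sum_i\pi_iy_i=0$, choose by a fixed rule one that minimizes $\|\sum_i\pi_iy_i\bfx_i\|$. We call its entries the \emph{dual weights} of $\J$. Convex duality gives
\begin{equation}\label{weights}
\Big\|\sum_{i\in\J}\pi_iy_i\bfx_i\Big\|=\frac1{\sqrt{2v(\J)}}.
\end{equation}
Indeed, both sides equal half the distance between the convex hulls of the two classes.

\subsection{SVM with 0/1 loss and its dual problem}

We have $\min F=\min_\J\{v(\J)+\lambda(m-|\J|)\}$, and the minimum is attained. The dual problem of \eqref{P01} in \cite{ZXQ} is
\begin{equation}\tag{$D_{0/1}$}\label{D01}
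\min_{\bfal\ge0,\ \langle\bfy,\bfal\rangle=0}\ G(\bfal)+\mu\|\bfal\|_0,\qquad
G(\bfal):=\frac12\Big\|\sum_i\alpha_iy_i\bfx_i\Big\|^2-\sum_i\alpha_i,
\end{equation}
where $\mu>0$. We use three facts from \cite[Lemmas~3.2 and 3.3, Theorem~3.4]{ZXQ}.
\begin{itemize}
\item A point $\bfz$ is a local solution of \eqref{P01} if and only if it solves the hard-margin SVM on $\I_0(\bfz)$.
\item A feasible $\bfal$ is a local solution of \eqref{D01} if and only if it minimizes $G$ over the feasible vectors that vanish outside its support.
\item Every local solution $\bfal$ of \eqref{D01} yields a local solution $\bfz$ of \eqref{P01} with $\bfw=\sum_i\alpha_iy_i\bfx_i$ and $\|\bfw\|^2/2=-G(\bfal)$. Such a pair is called \emph{locally nice}.
\end{itemize}
If $\J$ is separable, its dual weights are a normalized local solution of \eqref{D01}. Otherwise they give a direction along which \eqref{D01} is unbounded. Our algorithm uses both cases in the same way.

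\subsection{Hard-margin SVM with reversed constraints}

During the search, the samples in a set $\K$ have been kept and those in a disjoint set $\D$ have been discarded. Each discarded sample carries a guessed lower bound $g_i$ on its violation. These decisions define the convex problem
\begin{equation}\label{relax}
\min_\bfz\ \frac12\|\bfw\|^2\qquad\mbox{s.t.}\quad u_i(\bfz)\le0\ \ (i\in\K),\qquad u_i(\bfz)\ge g_i\ \ (i\in\D).
\end{equation}
Although the bias is not regularized, this problem has quadratic growth.

\begin{lemma}\label{lem-gain}
Suppose $\K$ contains both labels and \eqref{relax} is feasible. Then \eqref{relax} has a unique solution $\bar\bfz$, and every feasible $\bfz$ satisfies
\[
\frac12\|\bfw\|^2\ge\frac12\|\bar\bfw\|^2+\frac18\max_{i\in[m]}\big(u_i(\bfz)-u_i(\bar\bfz)\big)^2 .
\]
\end{lemma}
\bp
A feasible convex quadratic program that is bounded below has a solution $\bar\bfz$. Optimality gives $\langle\bar\bfw,\bfw-\bar\bfw\rangle\ge0$, and hence $\|\bfw\|^2\ge\|\bar\bfw\|^2+\|\bfw-\bar\bfw\|^2$.

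Write the constraints as $\varepsilon_i(\langle\bfw,\bfx_i\rangle+b)\ge c_i$ with $\varepsilon_i=\pm1$. The multipliers $\alpha_i\ge0$ satisfy $\bar\bfw=\sum_i\alpha_i\varepsilon_i\bfx_i$ and $\sum_i\alpha_i\varepsilon_i=0$. Since $\K$ contains both labels, $\bar\bfw\ne0$. So there are active constraints of both signs $\varepsilon_i$. Comparing $\bfz$ with $\bar\bfz$ in one constraint of each sign gives $|b-\bar b|\le\|\bfw-\bar\bfw\|$. Therefore $|u_i(\bfz)-u_i(\bar\bfz)|\le2\|\bfw-\bar\bfw\|$ for all $i$, and both claims follow.
\ep

In particular, a separable set $\J$ with both labels has a unique hard-margin solution, which we denote by $\bfz(\J)$.

\section{Insertion-Stable Solutions}\label{sec-stable}

This section isolates the only consequence of global optimality that we need. It then shows that every local solution with this property lies at the end of a heavy path in a weighted tree.

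\subsection{Insertion-stable solutions}

The set of local solutions of \eqref{P01} does not depend on $\lambda$. A local solution may therefore discard a sample that would cost almost nothing to keep. The following concept rules this out.

\begin{definition}
A local solution $\bfz^*$ of \eqref{P01} with $\bfw^*\ne0$ is \emph{insertion-stable} if $\I^*:=\I_0(\bfz^*)$ satisfies
\[
v(\J)\ge v(\I^*)+\lambda|\J\setminus\I^*|\qquad\mbox{for all }\J\supseteq\I^*.
\]
\end{definition}

Here $\I^*$ contains both labels and $\bfz^*=\bfz(\I^*)$. Every global solution with $\bfw^*\ne0$ is insertion-stable, because $F(\bfz(\J))\le v(\J)+\lambda(m-|\J|)$ for separable $\J$.

For the rest of this section, fix an insertion-stable $\bfz^*$. Put $\B:=[m]\setminus\I^*$, $k:=|\B|$, $v^*:=v(\I^*)$ and $u_i^*:=u_i(\bfz^*)$. Fix also $\sigma,\tau>0$ such that
\begin{equation}\label{params}
\sigma^2\le\lambda,\qquad \tau\ge k+v^*/\sigma^2,\qquad\mbox{and put}\quad d:=2\sigma\tau .
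\end{equation}

\subsection{Primal and dual estimates}

For a triple $(\K,\D,\bfg)$, let $\bar\bfz$ and $\bar v$ be the solution and the value of \eqref{relax}, and define
\[
\J:=[m]\setminus\D,\qquad j:=k-|\D|,\qquad s:=\max_{i\in\J}u_i(\bar\bfz),\qquad
\Gamma:=j+\frac{v^*-\bar v}{\sigma^2}.
\]
The gap $\Gamma$ is used only in the analysis. Call the triple \emph{correct} if $\K\subseteq\I^*$ contains both labels, $\D\subseteq\B$, and $g_i\le u_i^*$ for $i\in\D$. In that case $\bfz^*$ is feasible for \eqref{relax} and $j=|\J\setminus\I^*|$. Hence
\begin{equation}\label{basic}
j\le\Gamma\le\tau,\qquad v^*+\sigma^2j\le\sigma^2\tau,\qquad v^*+\sigma^2j\le v(\J),
\end{equation}
where the last inequality is insertion stability. The first estimate says that a large gap produces a large violation.

\begin{lemma}\label{lem-primal}
A correct triple with $j\ge1$ satisfies $s/\sigma\ge\Gamma/d$.
\end{lemma}
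\bp
We must show that $\Gamma\le2s\tau$. This is clear if $s\ge1$. If $s<1$, then $\bar\bfz/(1-s)$ violates no sample of $\J$. Therefore
\[
\bar v\ge(1-s)^2v(\J)\ge(1-2s)(v^*+\sigma^2j).
\]
This gives $0<\sigma^2\Gamma\le2s(v^*+\sigma^2j)$. So $s>0$, and the claim follows from \eqref{basic}.
\ep

The second estimate says that the samples with the largest dual weights include many members of $\B$, or else some that $\bfz^*$ violates heavily.

\begin{lemma}\label{lem-dual}
Consider a correct triple with $j\ge1$, and order $\J$ by decreasing dual weight. There are integers $h,r\ge1$ and an initial segment of length at most $2dh^2r/j$ that contains $r$ samples with $u_i^*>(h-1)\sigma$.
\end{lemma}
\bp
Since $\sum_i\pi_iy_i=0$, relations \eqref{weights} and \eqref{basic} give
\[
\sum_{i\in\J}\pi_iu_i^*=1-\Big\langle\bfw^*,\sum_{i\in\J}\pi_iy_i\bfx_i\Big\rangle
\ge1-\sqrt{\frac{v^*}{v^*+\sigma^2j}}\ge\frac{\sigma^2j}{2(v^*+\sigma^2j)}\ge\frac{j}{2\tau}=\frac{\sigma j}{d}.
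\]
A nonincreasing probability vector is a convex combination of uniform distributions on initial segments. So the average of $u_i^*$ over some initial segment, of length $\nu$ say, is at least $\sigma j/d$. Let $r_h$ count the samples in this segment with $u_i^*>(h-1)\sigma$. Summing over the segment,
\[
\sum_{h\ge1}r_h=\sum_i\big\lceil(u_i^*)_+/\sigma\big\rceil\ge\nu j/d .
\]
As $\sum_hh^{-2}<2$, some $h$ satisfies $r_h\ge\nu j/(2dh^2)>0$. Take $r=r_h$.
\ep

\subsection{A weighted search tree}

The tree depends on the data, on $k,\sigma,\tau$, and on an \emph{anchor pair} of samples with opposite labels. It does not depend on $\bfz^*$. A node consists of a triple $(\K,\D,\bfg)$ and a queue of samples with two parameters $h,p$. At the root, $\K$ is the anchor pair, while $\D$ and the queue are empty. The children of a node are given by the first rule below that applies.

\begin{itemize}
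\item[(T0)] If \eqref{relax} is infeasible, the node is a dead leaf. Otherwise, if $|\D|=k$, it is a \emph{terminal} leaf.

\item[(T1)] If $s>\sigma$, take the first $i\in\J$ with $u_i(\bar\bfz)=s$. One child adds $i$ to $\K$, with edge weight $\sigma^2/(2s^2)$. The other adds $i$ to $\D$ with $g_i=0$, and has the remaining weight $1-\sigma^2/(2s^2)$.

\item[(T2)] If the queue is nonempty, remove its first sample $i$. If $i\in\K\cup\D$, there is one child, with edge weight $1$. Otherwise there are two. The \emph{hit} adds $i$ to $\D$ with $g_i=(h-1)\sigma$ and has weight $p$. The \emph{skip} leaves the triple unchanged and has weight $1-p$.

\item[(T3)] Otherwise there is a child for each pair of integers $h,r\ge1$, with edge weight $2^{-h-r}$. It sets $p:=\min\{1/2,\,j/(2dh^2)\}$. Its queue consists of the $\lfloor r/p\rfloor$ samples of $\J$ with the largest dual weights, or all of $\J$ if there are fewer.
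\end{itemize}

The \emph{weight of a node} is the product of the edge weights on its path from the root. The edge weights leaving an internal node sum to one. Hence the nodes at any given depth have total weight at most one, and so do the leaves.

\begin{theorem}\label{thm-path}
Assume \eqref{params}, and let the anchor pair lie in $\I^*$. Then the tree has a terminal leaf with $\D=\B$, depth at most $(m+1)^2$, and weight at least
\[
\omega:=\exp\big(-114\,\tau\min\{1,\sigma\}\big)\cdot\max\{1,\sigma\}^{-k}.
\]
\end{theorem}
\bp
\underline{Step 1: The path.} In (T1), keep $i$ if $i\in\I^*$ and discard it otherwise. In (T2), when there is a choice, take the hit exactly when $u_i^*>(h-1)\sigma$. In (T3), take the pair $(h,r)$ of Lemma~\ref{lem-dual}. All triples on this path are correct, so it never reaches a dead leaf. Constraints are only added, so $\Gamma$ never increases.

Whenever (T3) is applied we have $s\le\sigma$, and Lemma~\ref{lem-primal} gives
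\begin{equation}\label{small}
j\le\Gamma\le Y:=\min\{\tau,d\}.
\end{equation}
Thus $p=j/(2dh^2)$, and the new queue contains the $r$ samples provided by Lemma~\ref{lem-dual}.

A \emph{round} is the part of the path that starts with a (T3) edge and stops just before the next one, or at the end of the path. Those $r$ samples are all discarded during the round, either by hits or by (T1). Moreover, each round contains a hit, because until its first hit the triple is unchanged and (T1) does not apply. So there are at most $k$ rounds, each with at most $m$ edges of type (T2). There are at most $m$ edges of type (T1) in total. The path therefore reaches $\D=\B$ within $(m+1)^2$ steps.

Define the \emph{cost} of an edge as minus the logarithm of its weight.

\underline{Step 2: The cost of the (T1) edges.} Put $\xi:=s/\sigma>1$, and let $\Delta$ be the decrease of $\Gamma$ along the edge. If $i$ is kept, then $\Delta\ge\xi^2/8$ by Lemma~\ref{lem-gain}, and the cost is $\log(2\xi^2)\le2\sqrt\xi$. If $i$ is discarded, then $\Delta\ge1$, and the cost is $-\log(1-\xi^{-2}/2)\le\xi^{-2}$. In both cases the cost is at most $16\,\xi^{-3/2}\Delta$.

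Let $\varphi(t):=\min\{1,(d/t)^{3/2}\}$. Lemma~\ref{lem-primal} gives $\xi^{-3/2}\le\varphi(\Gamma)$. Since $\varphi$ is nonincreasing, the cost is at most $16\int_{\Gamma-\Delta}^{\Gamma}\varphi$. The intervals of different edges do not overlap, so the total cost of these edges is at most
\[
16\int_0^\tau\varphi(t)\,dt\le16\min\{\tau,3d\}\le48Y.
\]

\underline{Step 3: The cost of the other edges.} Consider a round with parameters $h,r,p$ that starts at $j=j_0$. Let $\Delta$ be the decrease of $\Gamma$ during the round, so that $\Delta\ge r$. The (T3) edge costs $(h+r)\log2$. There are at most $r/p$ skips, each of cost at most $2p$. Each hit costs $\log(2h^2)+\log(d/j_0)$.

Just before a hit, (T1) does not apply, so $u_i(\bar\bfz)\le\sigma$. The hit imposes $u_i(\bfz)\ge(h-1)\sigma$. By Lemma~\ref{lem-gain}, it decreases $\Gamma$ by at least $1+(h-2)_+^2/8$. For all integers $h\ge1$,
\[
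h\log2+\log(2h^2)\le5\big(1+(h-2)_+^2/8\big).
\]
We charge the term $h\log2$ to the first hit, and use $r\log2+2r\le3\Delta$. The (T2) and (T3) edges of the round then cost at most
\[
8\Delta+\sum_{\rm hits}\log(d/j_0).
\]
By \eqref{small}, the terms $8\Delta$ add up to at most $8Y$ over all rounds. At each hit, replace $j_0$ by the current value $j\le j_0$. Along the whole path these values are distinct integers between $1$ and $k':=\min\{k,\lfloor d\rfloor\}$. So the logarithmic terms add up to at most $\log(d^{k'}/k'!)$.

\underline{Step 4: Summation.} If $\sigma\le1$, then $d^{k'}/k'!\le e^d=e^{2\sigma\tau}$. If $\sigma>1$, then $d^{k'}/k'!\le\sigma^k(2\tau)^{k'}/k'!\le\sigma^ke^{2\tau}$. Also $Y\le2\tau\min\{1,\sigma\}$. The total cost is therefore at most
\[
56Y+2\tau\min\{1,\sigma\}+k\log\max\{1,\sigma\}\le\log(1/\omega).
\]
This is the desired bound.
\ep

\begin{remark}\label{rem-search}
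Depth-first search visits all nodes of depth at most $(m+1)^2$ and weight at least $\omega$ in time $\omega^{-1}\poly$, provided $\log(1/\omega)$ is polynomially bounded, as it is in every application below. Indeed, each depth has at most $1/\omega$ such nodes. Each node needs at most two convex quadratic programs, both expressible through the Gram matrix. For rational $\sigma$ and $\tau$, all weights are rational numbers of polynomial length, and $\omega$ can be replaced by a rational number in $[\omega/2,\omega]$.
\end{remark}

\section{Implications for Global Optimization}\label{sec-global}

It remains to choose $\sigma$. We now state the main result.

\begin{theorem}\label{thm-main}
There is an absolute constant $C$ such that the following hold for all data and all $\lambda>0$.

(i) Let $\kappa\in(0,m]$ be rational. At most $(1+C\beta)^\kappa$ insertion-stable solutions satisfy $F\le\lambda\kappa$. A list containing all of them can be computed deterministically in time $(1+C\beta)^\kappa\,\poly$.

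(ii) The optimal value of \eqref{P01}, a global solution, and all global solutions with $\bfw\ne0$ can be computed deterministically in time $(1+C\beta)^{\kappa^*}\poly$. The value $\kappa^*$ need not be known in advance.
\end{theorem}
\bp
(i) Fix a rational $\sigma$ with $\sigma^2\le\lambda$, to be chosen below. For each integer $k\in[0,\kappa]$, put $\tau:=k+\lambda(\kappa-k)/\sigma^2$. Run the search of Remark~\ref{rem-search} for every anchor pair taken from the first $k+1$ samples of each class. At each terminal leaf with separable $\J$, output $\bfz(\J)$.

An insertion-stable solution with $k$ violations and $F\le\lambda\kappa$ satisfies \eqref{params}, and one of these anchor pairs lies in $\I^*$. By Theorem~\ref{thm-path}, it is output. There are at most $(\kappa+1)^3$ trees, and each has at most $1/\omega$ leaves of weight at least $\omega$. We distinguish two cases.

\underline{If $\sqrt\lambda\le44\beta$}, take $\sigma\in[\sqrt\lambda/2,\sqrt\lambda]$. Then $\tau\le4\kappa$, and
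\[
1/\omega\le\Big(e^{456\min\{1,\sqrt\lambda\}}\max\{1,\sqrt\lambda\}\Big)^\kappa\le\big(1+e^{456}\sqrt\lambda\big)^\kappa\le(1+C\beta)^\kappa .
\]

\underline{If $\sqrt\lambda>44\beta$}, take $\sigma\in[22\beta,44\beta]$. Here $\log(e+\lambda)>44^2$, so $\sigma\ge1$ and $(e+\lambda)^{1/4}\le\beta$. Since $114\lambda/\sigma^2\le\frac14\log(e+\lambda)$, we get
\[
1/\omega\le(e^{114}\sigma)^k\,(e+\lambda)^{(\kappa-k)/4}\le(C\beta)^\kappa .
\]

This proves the time bound. For the count, we still have to absorb the factor $(\kappa+1)^3$. Any classifier that satisfies the margin constraints of two samples with opposite labels has $\|\bfw\|\ge1$, so we may assume $\lambda\kappa\ge1/2$. Then $\kappa+1\le1+2\lambda\kappa^2\le e^{2\kappa\sqrt\lambda}$, and also $\kappa+1\le e^\kappa$. Hence $(\kappa+1)^3\le\exp(6\kappa\min\{1,\sqrt\lambda\})$. As $\min\{1,\sqrt\lambda\}\le2\beta$, it suffices to enlarge $C$.

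(ii) Apply (i) with $\kappa$ running through the positive multiples of $1/\lceil\log_2(2+\lambda)\rceil$. Add the constant classifiers $[0;\pm1]$ to each list, and stop when a listed point has $F\le\lambda\kappa$. This happens at the first $\kappa\ge\kappa^*$. The list then contains a global solution, and every global solution with $\bfw\ne0$. By the choice of spacing, $(1+C\beta)^{\kappa-\kappa^*}$ is bounded by an absolute constant.
\ep

Three consequences follow. The first needs no assumption on the solution. The second allows any number of violations. The third concerns the limit $\lambda\to\infty$, in which \eqref{P01} minimizes the number of training errors.

\begin{corollary}\label{cor}
(i) Problem \eqref{P01} can be solved in time $2^{O(m\sqrt\lambda)}\poly$. For the averaged loss $\lambda=\Lambda/m$, this is $2^{O(\sqrt{\Lambda m})}\poly$.

(ii) Given $R$ such that some global solution has $\|\bfw^*\|\le R$, a global solution can be found in time $m^{16R^2}(1+C\beta)^{2R^2/\lambda}\,\poly$. This is polynomial if $R$ is bounded and $\lambda\ge1/\log^2m$.

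(iii) Given $k\ge1$ and $R$, consider the maximal separable sets $\I$ that omit $k$ samples and satisfy $0<v(\I)\le R^2/2$. All of them can be listed in time $(1+CR/\sqrt k)^k\,\poly$.
\end{corollary}
\bp
(i) Use $\kappa^*\le m/2$ and $\beta\le\sqrt\lambda$.

(ii) The constant classifiers are checked directly, so assume $\bfw^*\ne0$. Start with an anchor pair $\K\subseteq\I^*$. While some $i\in\I^*$ has $u_i(\bfz(\K))>1/2$, add it to $\K$. By Lemma~\ref{lem-gain}, each addition raises $v(\K)$ by at least $1/32$. So the process stops with $|\K|\le2+16R^2$.

The set $\J:=\{i\in[m]\mid u_i(\bfz(\K))\le1/2\}$ contains $\I^*$, and $2\bfz(\K)$ violates none of its samples. Hence
\[
v^*+\lambda|\J\setminus\I^*|\le v(\J)\le4v^*\le2R^2 .
\]
The left-hand side is also at most $\lambda|\J|$, because $F(\bfz^*)\le\lambda m$. Now $\bfz^*$ is insertion-stable for the data restricted to $\J$. Theorem~\ref{thm-main}(i) with $\kappa=\min\{|\J|,2R^2/\lambda\}$ therefore lists it. Try all sets $\K$ of at most $2+16R^2$ samples, and return the best point found.

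(iii) By maximality, $\I_0(\bfz(\I))=\I$, and $\bfz(\I)$ is insertion-stable for every $\lambda$. Apply Theorem~\ref{thm-path} and Remark~\ref{rem-search} to all anchor pairs, with $\sigma\in[R/\sqrt k,2R/\sqrt k]$ and $\tau=2k$. Then $1/\omega\le(1+C\sigma)^k$. Each candidate can be checked for maximality in polynomial time.
\ep

\section{Optimality of the Bounds}\label{sec-lower}

The lower bounds are built from independent blocks, each of which stores several bits in its minimizers. A \emph{block} is a finite set of rational vectors in the unit ball, each marked \emph{heavy} or \emph{light}. It defines the problem
\begin{equation}\label{block}
\min_\bfa\ 2\|\bfa\|^2+\lambda\,\big|\{\mbox{light }\bfx\mid\langle\bfa,\bfx\rangle<1\}\big|
\qquad\mbox{s.t.}\quad\langle\bfa,\bfx\rangle\ge1\ \mbox{ for all heavy }\bfx .
\end{equation}

\begin{lemma}\label{lem-block}
There is an absolute constant $c>0$ such that every rational $\lambda>0$ admits a block and an integer $t\ge1$ with the following properties.

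(i) Problem \eqref{block} has exactly $2^t$ minimizers $\bfa^\chi$, indexed by $\chi\in\{-1,1\}^t$. There are rational vectors $\bff_1,\dots,\bff_t$ with $\langle\bfa^\chi,\bff_l\rangle=\chi_l$.

(ii) Its optimal value $\lambda\kappa_1$ satisfies $2^{t/\kappa_1}\ge1+2c\beta$.
\end{lemma}
\bp
\underline{Case 1: $\lambda\le1$.} Let $t:=\lfloor\lambda^{-1/2}\rfloor$, and choose a rational $\varepsilon\in[\sqrt\lambda/8,\sqrt\lambda/4]$. Take the heavy vector $\bfe_0/2$ and the light vectors
\[
\big((1-\varepsilon)\bfe_0\pm\bfe_l\big)/2,\qquad l\in[t].
\]
The $2^t$ points with $a_0=2$ and $a_l=\pm2\varepsilon$ have value
\[
V:=8+t(\lambda+8\varepsilon^2)\le8+\tfrac32\sqrt\lambda .
\]
Any feasible point has $a_0=2+\delta$ with $\delta\ge0$, and $2a_0^2\ge8+8\delta$. If $\delta\ge2\varepsilon$, its value is at least $8+2\sqrt\lambda>V$.

If $\delta<2\varepsilon$, the two light constraints of index $l$ read $\pm a_l\ge\theta$, where $\theta:=2\varepsilon-(1-\varepsilon)\delta\in(0,2\varepsilon]$. At least one of them fails. Since $2\theta^2\le\lambda/2$, coordinate $l$ contributes at least $\lambda+2\theta^2$, with equality only for $a_l=\pm\theta$. Moreover $2\theta^2\ge8\varepsilon^2-8\varepsilon\delta$. The value is thus at least $V+8\delta(1-t\varepsilon)\ge V+6\delta$.

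So the $2^t$ points above are exactly the minimizers, and we take $\bff_l:=\bfe_l/(2\varepsilon)$. From $V\le10$ and $t\ge\lambda^{-1/2}/2$, we obtain $t/\kappa_1\ge\sqrt\lambda/20\ge\beta/20$.

\underline{Case 2: $\beta\ge4$.} Choose $L=2^t\in(\beta/4,\beta/2]$, and index the coordinates of $\mathbb R^L$ by $\chi\in\{-1,1\}^t$. Take the light vectors $\bfe_\chi-\bfone/L$ and no heavy vector. They sum to zero, so at least one constraint fails.

A minimizer is orthogonal to $\bfone$, and for such $\bfa$ the constraints read $a_\chi\ge1$. If only the constraint $\chi$ fails, the value is at least $\lambda+2L(L-1)$, with equality only at $\bfa^\chi:=\bfone-L\bfe_\chi$. Two failures cost more, since $2L^2<\lambda$. This gives (i) with $\bff_l:=-L^{-1}\sum_\chi\chi_l\bfe_\chi$.

We have $\kappa_1\le1+\delta$ with $\delta:=1/(2\log(e+\lambda))$. As $2\le L\le\sqrt\lambda$,
\[
2^{t/\kappa_1}\ge L^{1-\delta}\ge e^{-1/4}L\ge1+L/4\ge1+\beta/16 .
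\]

\underline{Case 3: $\lambda>1$ and $\beta<4$.} Choose a rational $\rho\le1$ with $\rho^2\lambda\in[1/4,1]$. Take the block of Case~1 for the parameter $\rho^2\lambda$, and multiply its vectors by $\rho$. The substitution $\bfa\mapsto\bfa/\rho$ preserves (i) and $\kappa_1$. So $t/\kappa_1\ge1/40\ge\beta/160$.
\ep

SETH \cite{IP,CIP} implies that there is no $\vartheta<1$ for which satisfiability of CNF formulas in $N$ variables can be decided in time $2^{\vartheta N}$ times a polynomial in their length.

\begin{theorem}\label{thm-lower}
There is an absolute constant $c>0$ such that the following hold for every fixed rational $\lambda>0$.

(i) For all sufficiently large $\kappa$, some data set has $\kappa^*\le\kappa$ and at least $(1+c\beta)^\kappa$ global solutions with $\bfw\ne0$.

(ii) Under SETH, no algorithm decides whether $\kappa^*\le\kappa$ in time $(1+c\beta)^\kappa$ times a polynomial in the input length.
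\end{theorem}
\bp
(i) Place $M$ copies of the block of Lemma~\ref{lem-block} on disjoint sets of coordinates. On one more coordinate, add the heavy vector $\bfe_*/2$. Its contribution to \eqref{block} has minimum $8$, attained only at $a_*=2$. The combined problem \eqref{block} has value $\lambda\kappa_0$, where $\kappa_0:=M\kappa_1+8/\lambda$. It has exactly $2^N$ minimizers $\bfa^\chi$, where $N:=Mt$, and $\langle\bfa^\chi,\bff_l\rangle=\chi_l$ for $l\in[N]$.

Give all these vectors the label $1$, and add a heavy sample at the origin with the label $-1$. Repeat every heavy sample $\lfloor\kappa_0\rfloor+1$ times. A point with $F\le\lambda\kappa_0$ violates no heavy sample. In particular it has $b\le-1$, and raising $b$ to $-1$ does not increase $F$. For $\bfz=[2\bfa;-1]$, a positive sample $\bfx$ is violated exactly when $\langle\bfa,\bfx\rangle<1$. So \eqref{P01} reduces to \eqref{block}. Hence $\kappa^*=\kappa_0$, and the points $[2\bfa^\chi;-1]$ are global solutions. Their number is
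\begin{equation}\label{count}
2^N\ge(1+2c\beta)^{\kappa_0-8/\lambda}.
\end{equation}
Take the largest $M$ with $\kappa_0\le\kappa$. Then $2^N\ge(1+c\beta)^\kappa$ once $\kappa$ is large.

(ii) Consider a CNF formula, padded with fewer than $t$ variables so that it has $N=Mt$ of them. Describe a clause by the set $S$ of its variables and their signs $\varepsilon_l=\pm1$. For each clause, add to the data above the positive sample
\[
\bfx:=\frac{\bfe_*}2+\delta\Big(\sum_{l\in S}\varepsilon_l\bff_l+(|S|-1)\frac{\bfe_*}2\Big),
\]
where the rational number $\delta>0$, of polynomial length, is small enough that $\|\bfx\|\le1$. Then
\[
\langle\bfa^\chi,\bfx\rangle=1+\delta\Big(\sum_{l\in S}\varepsilon_l\chi_l+|S|-1\Big).
\]
This is at least $1$ exactly when $\chi$ satisfies the clause.

Adding samples cannot decrease $F$. By the argument in (i), the new data have $\kappa^*\le\kappa_0$ if and only if some $\bfa^\chi$ violates no clause sample, that is, if and only if the formula is satisfiable. By \eqref{count}, the assumed algorithm would decide this in time $2^{\vartheta N}$ times a polynomial, where $\vartheta=\log(1+c\beta)/\log(1+2c\beta)<1$.
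\ep

\begin{remark}
For $\lambda=N^{-2}$, a single block of Case~1 stores all $N$ variables, and $\lambda\kappa_0\le18$. The instance has polynomial size. Thus, when $\lambda$ is part of the input, \eqref{P01} is NP-hard even if only solutions with $\|\bfw\|\le6$ matter. The dependence on $\lambda$ in Corollary~\ref{cor}(ii) cannot be removed unless P $=$ NP.
\end{remark}

\section{Implications for the Most Relevant Samples}\label{sec-relevant}

Following \cite[Remark~7]{ZXQ}, define the \emph{frequency} of sample $i$ as the fraction of locally nice pairs with $\bfal\ne0$ in which $\alpha_i>0$. The most relevant samples are those of highest frequency. Theorem~\ref{thm-main} allows such statistics to be computed over the global solutions. Over all local solutions, they are intractable even for separable data.

\begin{lemma}\label{lem-graph}
From a graph $H$ on $[N]$, one can construct in polynomial time a separable data set with positive samples $\bfx_1,\dots,\bfx_N$ and one negative sample $\bfx_0$ that has the following property. The locally nice pairs with $\bfal\ne0$ correspond bijectively to the nonempty independent sets $T$ of $H$, and the support of $\bfal$ is $T\cup\{0\}$.
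\end{lemma}
\bp
Use one coordinate for each vertex and one for each edge. Put
\[
\bfh_i:=N\bfe_i+\sum_{{\rm edges}\ f\ni i}\bfe_f,\qquad q_i:=(8N^2)^{N+1-i},\qquad \bfx_i:=\bfh_i/q_i,\qquad\bfx_0:=0 .
\]
The $\bfh_i$ are linearly independent, so the data are separable. Their Gram matrix $A$ has diagonal entries in $[1,2N^2]$, and off the diagonal it is the adjacency matrix of $H$.

Eliminate $\alpha_0=\sum_{i\ge1}\alpha_i$ and set $\eta_i:=\alpha_i/(2q_i)$. Then $G=2\bfeta^\top A\bfeta-4\langle\bfq,\bfeta\rangle$. By the facts in Section~\ref{sec-models}, a local dual solution with support $T\cup\{0\}$ exists exactly when the solution of $A_{TT}\bfeta=\bfq_T$ is positive, and it is then unique. So is its primal partner, because the constraint of the only negative sample is active and forces $b=-1$.

If $T$ is independent, $A_{TT}$ is diagonal and $\bfeta>0$. Suppose instead that $\bfeta>0$ and $T$ contains an edge. Since $A$ is nonnegative, $\eta_l\le q_l$ for all $l\in T$. Let $i$ be the smallest vertex of $T$ that has a neighbor in $T$. All these neighbors exceed $i$, so row $i$ gives
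\[
2N^2\eta_i\ge q_i-\sum_{l>i}q_l\ge q_i/2 .
\]
For a neighbor $l\in T$ of $i$, row $l$ gives $q_l\ge\eta_i\ge q_i/(4N^2)\ge2q_l$, a contradiction.
\ep

\begin{theorem}\label{thm-relevant}
Counting the locally nice pairs with $\bfal\ne0$ is \#P-hard for separable data. For every fixed $q\ge1$, it is NP-hard to find a positive sample of frequency at least $m^{-q}$ in separable data, although one always exists.
\end{theorem}
\bp
Counting independent sets is \#P-hard \cite{PB}, which gives the first claim. Every nonzero feasible $\bfal$ has a positive sample in its support, so some positive sample has frequency at least $1/m$.

For the hardness claim we use the standard blow-up argument, cf.\ \cite{JVV}. It is NP-hard to decide whether a graph $H_0$ on $N_0$ vertices has an independent set of size $a$, where $1\le a\le N_0$. Put $L:=2N_0$. Form $H_1$ by replacing each vertex of $H_0$ with $2L$ mutually nonadjacent copies, and each edge with a complete bipartite graph. Let $H_2$ be an edgeless graph on $(2a-1)L$ vertices. Join every vertex of $H_1$ to every vertex of $H_2$, and apply Lemma~\ref{lem-graph}. Each independent set lies within $H_1$ or within $H_2$.

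If the answer is yes, $H_1$ has at least $2^{2aL}$ independent sets, so every vertex of $H_2$ has frequency at most $2^{-L}$. If the answer is no, $H_1$ has at most $2^{N_0+2(a-1)L}$ independent sets, so every vertex of $H_1$ has frequency at most $2^{N_0-L}=2^{-N_0}$. Since $m=O(N_0^2)$, for large $N_0$ the side containing a positive sample of frequency at least $m^{-q}$ reveals the answer.
\ep

\section{Conclusions}\label{sec-conclusion}

Local dual information is enough to guide an exact search for the global solutions of the 0/1-loss SVM. In the worst case, both the number of these solutions and, under SETH, the time needed to find one grow as $(1+\Theta(\beta))^{\kappa^*}$. Neither the dimension nor the sample size enters the base. The dual problem \eqref{D01} never has to be solved globally, and its unbounded directions on nonseparable data are as useful as its local solutions.

Two issues remain open. One is the gap between the constants $c$ and $C$. The other is whether branching on dual weights, together with reversed constraints, can speed up mixed-integer solvers in practice.

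\end{document}
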